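# Range Estimation with Inflation $O(\sqrt n\,\log^{3/2}n)$ is Feasible for $\varepsilon^{4-\delta}$ Accuracy and NP-Hard for $\varepsilon^4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich showed that estimating the range of a polynomial on an $n$-dimensional box of width $\varepsilon\to0$ is feasible for accuracy $\varepsilon^{2-\delta}$ and NP-hard for accuracy $c\varepsilon^2$ with small $c$. We study the same question with a backward error: the computed interval must contain the range on the given box, but its excess is measured against the range on the box inflated by a factor $\kappa$. For polynomials of any fixed degree, inflation $\kappa=O(\sqrt n\log^{3/2}n)$ makes asymptotic accuracy $\varepsilon^{4-\delta}$ feasible. Accuracy $c\varepsilon^4$ is NP-hard for every inflation, and $c\varepsilon^3$ is NP-hard for polylogarithmic inflation.

The algorithm rests on an exact result. Every cubic polynomial that is non-negative on $[-\kappa,\kappa]^n$, for the above $\kappa$, is a sum of terms $(1\pm x_i)\cdot s(x)$ with non-negative quadratic $s$. For such representations, this $\kappa$ is optimal up to the logarithmic factor. The representation extends to all polytopes.

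## 1 Formulation of the Problem

Let $f$ be a polynomial in $n$ variables, and let $X$ be a box of width $\varepsilon$. The standard methods of interval computations enclose the range $f(X)$ with an excess of order $\varepsilon^2$.

Higher orders have long been sought. One reason is the *cluster effect* in global optimization [7, 19]: near a minimizer, inaccurate enclosures leave more and more boxes that cannot be discarded. Methods of order three and four exist [5, 20], but they need the range of a quadratic or cubic polynomial, which is available only for small $n$. Answering a question of A. Neumaier, Kreinovich proved that this difficulty is unavoidable.

**Theorem.** (Kreinovich 2002 [14]) *For polynomials of bounded degree and bounded non-linearity, asymptotic accuracy $c\varepsilon^{2-\delta}$ is feasible for all $c,\delta>0$. For small $c$, asymptotic accuracy $c\varepsilon^2$ is NP-hard, even for quadratic polynomials.*

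To control the cluster effect, however, less is needed than what this theorem forbids. The computed lower bound need not be nearly attained *in* the box. It is enough that it be nearly attained within a bounded number of box widths. We therefore look for an interval $Y$ such that
$$f(X)\subseteq Y\subseteq f(\kappa X)+[-\alpha,\alpha],\tag{1}$$
where $\kappa X$ is $X$ inflated about its midpoint, and $\kappa$ depends only on $n$. Neumaier's question then becomes: which accuracies $\alpha$ are feasible for which inflations $\kappa$?

Order three follows from the known technique for quadratic forms.

**Theorem.** (Nemirovski, Roos, and Terlaky 1999 [18]) *The semidefinite relaxation of the maximum of a quadratic form on $[-1,1]^n$ does not exceed the true maximum on $[-\kappa,\kappa]^n$, where $\kappa=O(\sqrt{\log n})$.*

Order four requires a similar statement for arbitrary cubic polynomials, with no additive error. The closest earlier results are the following.

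- For *homogeneous* cubics, Khot and Naor [13] approximate the maximum within a factor $O(\sqrt{n/\log n})$. Hsieh, Kothari, Pesenti, and Trevisan [12] obtain certified bounds of the same quality.
- For inhomogeneous polynomials, approximation algorithms such as [11] have an error proportional to the width of the range. For a Taylor polynomial, this error is typically of order $\varepsilon$ or $\varepsilon^2$.
- The matrix cube theorem of Ben-Tal and Nemirovski [4] gives a statement of the required kind for the special cubics $y^T(B_0+\sum x_iB_i)y$.
- For *local* optimality, degree three is tractable [1, 2] and degree four is not [17]. These results do not bound the range on a box of prescribed size.

In this paper, we prove the required statement for all cubics. We deduce that order four is feasible with inflation $O(\sqrt n\log^{3/2}n)$, and we show that no inflation allows a higher order unless P=NP.

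## 2 Definitions and the Main Results

**Denotation.** *Logarithms are binary. "Cubic" means of degree at most 3, and "quadratic" means of degree at most 2. "Feasible" means polynomial in the bit length of the input. We put*
$$\kappa_2=1,\qquad \kappa_3=5\sqrt{\log 2n},\qquad \kappa_4=625\sqrt n\,(\log 2n)^{3/2}.$$

**Definition 1.** *A case is a pair $(f,X)$, where $f$ is a polynomial with rational coefficients in $[-1,1]$, and $X=\prod_i[x_i^0-r_i,\,x_i^0+r_i]\subseteq[-1,1]^n$ is a rational box. Its width is $\varepsilon=2\max r_i$. For $\kappa\ge1$, we put*
$$\kappa X=\prod_i[x_i^0-\kappa r_i,\,x_i^0+\kappa r_i].$$
*For $\kappa=\infty$, we put $\kappa X=\mathbb R^n$.*

The bounds on $X$ and on the coefficients can always be met by rescaling. They play the role of the bound on the non-linearity degree in [14].

**Definition 2.** *Range estimation with inflation $\kappa=\kappa(n)$ and accuracy $\alpha=\alpha(n,\varepsilon)$ is the following problem.*

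GIVEN: *a case $(f,X)$.*

COMPUTE: *a rational interval $Y$ that satisfies (1).*

*As in [14], the problem is solved asymptotically if (1) is guaranteed whenever $\varepsilon\le\varepsilon_0(n)$, where the rational number $\varepsilon_0(n)>0$ is computable in time polynomial in $n$.*

**Definition 3.** *Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^n$, and let*
$$P_\kappa=\{x:\ |\ell_i(x)|\le\kappa\text{ for all }i\}.$$
*We assume that $P_1$ is bounded and that some point satisfies all its inequalities strictly. A linear functional $L$ on cubic polynomials is called admissible if $L(1)=1$ and*
$$L\big((1\pm\ell_i)\,\psi^2\big)\ge0$$
*for all $i$, both signs, and all affine functions $\psi$.*

Every full-dimensional polytope can be written as $P_1$. The cube corresponds to $m=n$ and $\ell_i=x_i$. The expectation under any probability distribution on $P_1$ is admissible. Our main result is a converse to this observation.

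**Theorem 1.** *Let $\kappa=625\sqrt n\,(\log 2m)^{3/2}$.*

(a) *Every admissible functional is the expectation under a probability distribution on finitely many points of $P_\kappa$.*

(b) *Every cubic polynomial $p$ that is non-negative on $P_\kappa$ can be written as*
$$p=\sum_{i=1}^m\Big((1+\ell_i)\,s_i^++(1-\ell_i)\,s_i^-\Big),\tag{2}$$
*where each $s_i^\pm$ is a sum of squares of affine functions.*

The identity (2) certifies that $p\ge0$ on $P_1$. In one variable, it is the classical Markov–Lukács representation of a cubic on an interval. Part (a) is a third-order counterpart of Gaussian rounding, which reproduces the first two moments of a semidefinite solution. In both parts, the factor $\sqrt n$ is necessary.

**Proposition 1.** *Let $n=3q$ and $1\le\kappa<\sqrt q/256$. Some cubic polynomial is non-negative on $[-\kappa,\kappa]^n$ and has no representation (2) with $\ell_i=x_i$.*

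We now return to range estimation. Let $C(n,d)=3\binom{n+d}{d}(2\kappa_4)^d$. For fixed $d$, this is bounded by a polynomial in $n$.

**Theorem 2.** *For every $d$, there is a feasible deterministic algorithm that solves range estimation for polynomials of degree $\le d$ with inflation $\kappa_4$ and accuracy $C(n,d)\,\varepsilon^4$. Moreover, its output satisfies*
$$f(X)\subseteq Y\subseteq f(\kappa_kX)+C(n,d)\,\varepsilon^k\cdot[-1,1]$$
*for $k=2,3,4$ simultaneously.*

In particular, $Y$ is also a second-order enclosure in the usual sense.

**Corollary 1.** *For all $d$ and $c,\delta>0$, asymptotic range estimation for polynomials of degree $\le d$ with inflation $\kappa_4$ and accuracy $c\varepsilon^{4-\delta}$ is feasible.*

The next statement shows that the cluster does not grow, even at degenerate minimizers with quartic growth.

**Corollary 2.** *Let $f$ be as in Definition 1. Suppose that $f(x)\ge f^*+\gamma\operatorname{dist}(x,Z)^4$ on $[-2,2]^n$, for a number $f^*$, a finite non-empty set $Z$, and $\gamma>0$. Divide $[-1,1]^n$ into equal cubes of width $\varepsilon$. Then the number of cubes for which the algorithm of Theorem 2 gives $\min Y\le f^*+\varepsilon^4$ is bounded independently of $\varepsilon$.*

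This bound depends on $f$ and may be exponential in $n$. The growth condition is needed beyond the original domain, because inflated boxes may leave that domain. For comparison, a second-order error bound only confines the surviving cubes to a distance $O(\sqrt\varepsilon)$ from $Z$.

One can also find a point that attains the bound.

**Proposition 2.** *Given a rational cubic $p$ and a rational $\eta>0$, a feasible randomized algorithm finds, with probability at least $1/2$, a rational point $x\in[-\kappa_4,\kappa_4]^n$ with $p(x)\le\min_{[-1,1]^n}p+\eta$.*

The last two theorems show that order four is the limit, and that it needs more than polylogarithmic inflation.

**Theorem 3.** *For every $c>0$ and every inflation, including $\kappa=\infty$, asymptotic range estimation for polynomials of degree 4 with accuracy $c\varepsilon^4$ is NP-hard.*

**Theorem 4.** *For all $c,a>0$ and every inflation $\kappa=O(\log^a n)$, asymptotic range estimation for cubic polynomials with accuracy $c\varepsilon^3$ is NP-hard.*

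Thus, if P≠NP, the best feasible order of accuracy for polynomials of fixed degree $d\ge4$ is as follows.

| Inflation | Best feasible order |
|---|---|
| $\kappa=1$ | 2, by [14] |
| $\kappa_3\le\kappa\le(\log n)^{O(1)}$ | 3 |
| $\kappa_4\le\kappa\le\infty$ | 4 |

Under quasi-polynomial reductions, related inapproximability results are known for quadratic forms [16] and for cubic forms [10]. We do not determine the smallest inflation for which *some* feasible algorithm reaches order four. Proposition 1 concerns only the certificates (2).

## 3 Proofs

We write $|v|$ for the Euclidean norm of a vector and $\|A\|$ for the operator norm of a matrix. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

**Proof of Theorem 1.** We will reproduce the third moments of $L$ by placing small masses at the vertices of large tetrahedra. These masses must not exceed the covariance of $L$ in any direction, although the eigenvalues of the covariance may differ by arbitrarily large factors. The unused covariance is then supplied by a symmetric distribution.

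Let $\lambda=\log 2m\ge1$ and $\rho=\sqrt{10\lambda}$. Let $a_i$ be the gradient of $\ell_i$. Since $P_1$ is bounded, the vectors $a_i$ span $\mathbb R^n$, so $n\le m$. We put $N(h)=\max_i|a_i\cdot h|$.

*Step 1: coordinates.* Choose coordinates in which the ellipsoid of largest volume in $\{h:N(h)\le1\}$ is the unit ball. Then $|a_i|\le1$. By John's theorem (see [3]), there are $\theta_i\ge0$ with $\sum\theta_i=n$ and $\sum\theta_ia_ia_i^T=I$. For the cube, no change of coordinates is needed, and $\theta_i=1$.

For every $B\succeq0$ and every orthogonal projection $Q$, we get
$$\operatorname{tr}(QBQ)\le\operatorname{tr}B=\sum_i\theta_i\,a_i^TBa_i.\tag{3}$$

*Step 2: isotropic lists.* Call a finite list $G$ of vectors *isotropic* if the average of $gg^T$ over $g\in G$ equals $I$. Call it *good* for a vector $v$ if $|v\cdot g|\le\rho|v|$ for all $g\in G$.

For any family of at most $12m^3$ vectors, there is an isotropic list of at most $2n$ vectors that is good for all of them. Indeed, take $n$ columns of a Hadamard matrix whose order is a power of two in $[n,2n)$. Multiply these columns by independent random signs, and let $G$ be the list of rows. The columns are orthogonal, so $G$ is isotropic. Each row is uniformly distributed on $\{\pm1\}^n$. By Hoeffding's inequality, the probability of failure is at most
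$$2n\cdot12m^3\cdot2e^{-\rho^2/2}\le48m^4(2m)^{-7}<1/2.$$

*Step 3: the moments of $L$.* Let $\mu=L(x)$ and $h=x-\mu$. Define
$$S=L(hh^T),\qquad M(u,v,w)=L\big((u\cdot h)(v\cdot h)(w\cdot h)\big).$$
Taking $\psi=1$ in Definition 3 gives $|\ell_i(\mu)|\le1$. Adding the conditions for the two signs gives $L(\psi^2)\ge0$, so $S\succeq0$. The identity
$$(1+\ell)(1-\ell)^2+(1-\ell)(1+\ell)^2=2(1-\ell^2)$$
gives $L(\ell_i^2)\le1$. Hence
$$a_i^TSa_i\le1,\qquad\operatorname{tr}S\le n.\tag{4}$$
Taking $\psi=v\cdot h$ gives $(1\pm\ell_i(\mu))\,v^TSv\pm M(a_i,v,v)\ge0$. Therefore,
$$-2S\preceq M(a_i,\cdot,\cdot)\preceq2S.$$

It follows that the matrix $M(a_i,\cdot,\cdot)$ annihilates $\ker S$. Since the $a_i$ span $\mathbb R^n$, the symmetric form $M$ vanishes whenever one of its arguments lies in $\ker S$. Inverting $S^{1/2}$ on its range, we obtain symmetric matrices $A(u)$, linear in $u$, such that
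$$M(u,\cdot,\cdot)=S^{1/2}A(u)S^{1/2},\qquad\|A(a_i)\|\le2.\tag{5}$$
If $S=0$, then $L$ is evaluation at $\mu$. So we assume $S\ne0$.

*Step 4: splitting by the middle scale.* Divide the positive eigenvalues of $S$ into non-empty groups $j=1,\dots,J$, where group $j$ lies in $(\tau_j^2/4,\tau_j^2]$ and $\tau_1>\dots>\tau_J$ are integer powers of two. Then $J\le n$.

Let $\Pi_j$ be the spectral projection of group $j$. Let $\Pi_{<j}$, $\Pi_{\le j}$, and $\Pi_{>j}$ be the corresponding sums of projections. All of them commute with $S^{1/2}$.

Expand $M(v,v,v)$ into the terms $M(\Pi_{j_1}v,\Pi_{j_2}v,\Pi_{j_3}v)$, and collect these terms by the median $j$ of the three indices. We get
$$M(v,v,v)=\sum_{(j,Q,R)}\omega\cdot M(Qv,\Pi_jv,Rv).\tag{6}$$
Here, for each $j$, the triple $(Q,R,\omega)$ takes the four values
$$(\Pi_{<j},\Pi_{>j},6),\quad(\Pi_j,\Pi_{>j},3),\quad(\Pi_{<j},\Pi_j,3),\quad(\Pi_j,\Pi_j,1).$$
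We call $(j,Q,R)$ a *block*. There are at most $4n$ blocks, and for each $j$ the multiplicities $\omega$ add up to 13.

Let $G$ and $G'$ be isotropic lists, to be chosen in Step 6. The symbol $\mathbb E$ denotes the average over $(g,g')\in G\times G'$. For each block and each pair $(g,g')$, define
$$b_1=Qg,\qquad b_2=\frac{S^{1/2}\Pi_jg'}{\tau_j},\qquad b_3=\frac{S^{1/2}R\,A(Qg)\,\Pi_jg'}{\lambda\sqrt n\,\tau_j}.$$
The idea of substituting a random vector into one argument of a trilinear form goes back to [13].

Give the block the weight $w=\omega\lambda\sqrt n\,\tau_j^2$. Averaging first over $g'$ and then over $g$, and using (5), we obtain
$$w\,\mathbb E\big[(v\cdot b_1)(v\cdot b_2)(v\cdot b_3)\big]=\omega\,\mathbb E\big[(v\cdot Qg)\,M(Qg,\Pi_jv,Rv)\big]=\omega\,M(Qv,\Pi_jv,Rv).$$
By (6),
$$\sum_{\text{blocks}}w\,\mathbb E\big[(v\cdot b_1)(v\cdot b_2)(v\cdot b_3)\big]=M(v,v,v).\tag{7}$$
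Also, $\sum_j\tau_j^2\le4\operatorname{tr}S\le4n$, so
$$\sum_{\text{blocks}}w\le52\lambda n^{3/2}.\tag{8}$$

*Step 5: second moments.* We claim that
$$\sum_{\text{blocks}}w\,\mathbb E\big[b_1b_1^T+b_2b_2^T+b_3b_3^T\big]\preceq135\lambda\sqrt n\,S.\tag{9}$$

For the first vector, $\mathbb E\,b_1b_1^T=Q\preceq\Pi_{\le j}$. Summing a geometric series gives
$$\sum_j\tau_j^2\Pi_{\le j}=\sum_k\Big(\sum_{j\ge k}\tau_j^2\Big)\Pi_k\preceq\frac43\sum_k\tau_k^2\Pi_k\preceq\frac{16}3S.$$
So $b_1$ contributes at most $13\cdot\frac{16}{3}\lambda\sqrt n\,S\preceq70\lambda\sqrt n\,S$.

For the second vector, $\mathbb E\,b_2b_2^T=\tau_j^{-2}S\Pi_j$. So $b_2$ contributes $13\lambda\sqrt n\,S$.

For the third vector, write $A_i=A(a_i)$. Applying (3) to the quadratic form $u\mapsto|\Pi_jA(u)Rv|^2$, for each $v$, we get
$$\mathbb E\big[R\,A(Qg)\,\Pi_j\,A(Qg)\,R\big]\preceq\sum_i\theta_i\,RA_i\Pi_jA_iR.$$
Let
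$$T_i=\sum_j\Pi_{>j}A_i\Pi_j,\qquad D_i=\sum_j\Pi_jA_i\Pi_j.$$
The projections $\Pi_j$ are mutually orthogonal. Hence the sum over $j$ of $RA_i\Pi_jA_iR$ equals $T_iT_i^T$ for $R=\Pi_{>j}$, and equals $D_i^2$ for $R=\Pi_j$.

Clearly $\|D_i\|\le2$. For $T_i$, we use the classical bound on triangular truncation [15]:
$$\|T_i\|\le\lceil\log J\rceil\,\|A_i\|\le2\lambda.$$
To check it, split the groups into two halves. Then $T_i$ is the sum of one rectangular block of $A_i$ and a block-diagonal matrix made of two smaller triangular truncations. The bound follows by induction.

Thus, $b_3$ contributes at most
$$\frac1{\lambda\sqrt n}\,S^{1/2}\Big(\sum_i\theta_i\,(9T_iT_i^T+4D_i^2)\Big)S^{1/2}\preceq52\lambda\sqrt n\,S.$$
Adding the three contributions gives (9).

*Step 6: the choice of $G$ and $G'$.* For a block and an index $i$, put $z=\tau_j^{-1}RS^{1/2}a_i$. On the range of $R$, the eigenvalues of $S$ are at most $\tau_j^2$, so $|z|\le1$.

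The $k$-th coordinate of $A(Qg)z$ is a linear function $c_k\cdot g$ of $g$. By (3), applied to $u\mapsto|A(u)z|^2$, and by (5), we have $\sum_k|c_k|^2\le4n$.

Choose $G$ good for the vectors $Qa_i$ and $c_k$, for all blocks and all $i,k$. There are at most $4nm(n+1)\le12m^3$ of them. Then
$$N(b_1)\le\rho,\qquad|A(Qg)z|\le2\rho\sqrt n.$$

Next, choose $G'$ good for all the vectors $\Pi_jS^{1/2}a_i$ and $\Pi_jA(Qg)z$, where $g\in G$. There are at most $4nm(2n+1)\le12m^3$ of them. Since $|\Pi_jS^{1/2}a_i|\le\tau_j$, we get $N(b_2)\le\rho$. Moreover,
$$|a_i\cdot b_3|=\frac{|(\Pi_jA(Qg)z)\cdot g'|}{\lambda\sqrt n}\le\frac{2\rho^2}{\lambda}=20.$$
Therefore,
$$N(b_1)+N(b_2)+N(b_3)\le2\sqrt{10\lambda}+20\le27\sqrt\lambda.\tag{10}$$

*Step 7: the distribution.* Consider the four sign vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. For real $y_1,y_2,y_3$, the four numbers $\sigma\cdot y$ have:

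- sum $0$;
- sum of squares $4(y_1^2+y_2^2+y_3^2)$;
- sum of cubes $24y_1y_2y_3$.

Let $s=23\lambda\sqrt n$. For each block, each pair $(g,g')$, and each of these $\sigma$, place the mass
$$\frac{w}{24s^3\,|G|\,|G'|}\quad\text{at the point}\quad h=s(\sigma_1b_1+\sigma_2b_2+\sigma_3b_3).$$
The resulting measure has first moment $0$. By (7), its integral of $(v\cdot h)^3$ equals $M(v,v,v)$ for every $v$. By (9), its matrix of second moments $S_0$ satisfies
$$S_0\preceq\frac{135\lambda\sqrt n}{6s}\,S\preceq S.$$
By (8), its total mass $\sum w/(6s^3)$ is less than $1/2$. By (10), all its points satisfy $N(h)\le621\sqrt n\,\lambda^{3/2}$.

Let $S_1=S-S_0$, so that $0\preceq S_1\preceq S$. Choose an isotropic list $G''$ that is good for the vectors $S_1^{1/2}a_i$. By (4), these vectors have length at most 1. Spread the mass $1/2$ evenly over the points $\pm\sqrt2\,S_1^{1/2}g$, where $g\in G''$. This adds $S_1$ to the second moments and nothing to the odd moments. The new points satisfy $N(h)\le\sqrt2\rho$.

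Put all the remaining mass at $h=0$. We now have a probability distribution with mean $0$, second moments $S$, and third moments $M$. The last claim holds because the cubes $(v\cdot h)^3$ span all cubic forms.

Shifting this distribution by $\mu$ gives a distribution that represents $L$. All its points satisfy
$$|\ell_i(x)|\le1+621\sqrt n\,\lambda^{3/2}\le622\sqrt n\,\lambda^{3/2}.\tag{11}$$
This proves (a).

*Step 8: duality.* Let $\mathcal C$ be the convex cone of all polynomials of the form (2). Take a small ball on which all the functions $1\pm\ell_i$ are bounded below by a positive number. Integrating (2) over this ball shows that, when $p$ stays in a bounded set, so do the non-negative polynomials $s_i^\pm$. Hence $\mathcal C$ is closed.

Suppose that $p\notin\mathcal C$. Then some linear functional $L$ is non-negative on $\mathcal C$ and has $L(p)<0$. Since $1\in\mathcal C$, we have $L(1)\ge0$. After adding a small positive multiple of evaluation at a point of $P_1$ and rescaling, we may assume that $L(1)=1$. Then $L$ is admissible. By (a), $p$ is negative at some point of $P_\kappa$. This proves (b). $\square$

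**Proof of Proposition 1.** There is a trilinear form $t(x,y,z)=\sum t_{ijk}x_iy_jz_k$ on $(\mathbb R^q)^3$, with $t_{ijk}=\pm1$, such that
$$|t(x,y,z)|\le16\sqrt q\,|x|\,|y|\,|z|.\tag{12}$$
Indeed, take a $1/4$-net of the unit sphere with at most $9^q$ points, and choose the signs at random. By Hoeffding's inequality, the probability that $|t|>4\sqrt q$ on some triple of net points is at most $2\cdot9^{3q}e^{-8q}<1$. The maximum over all unit vectors is at most four times the maximum over the net.

By (12), the polynomial
$$p=t(x,y,z)+8\kappa q\,(|y|^2+|z|^2)$$
is non-negative whenever $|x|\le\kappa\sqrt q$. In particular, it is non-negative on $[-\kappa,\kappa]^n$.

Let $L$ take the value 1 on the constant 1 and on the square of each variable. Let $L(x_iy_jz_k)=-t_{ijk}/(16\sqrt q)$, and let $L$ vanish on all other monomials. For $\psi=c_0+c\cdot x+c'\cdot y+c''\cdot z$, we have
$$|L(x_i\psi^2)|=\Big|2c_0c_i-\frac{2\,t(e_i,c',c'')}{16\sqrt q}\Big|\le c_0^2+c_i^2+|c'|^2+|c''|^2\le L(\psi^2).$$
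The same holds for $y_j$ and $z_k$, so $L$ is admissible. However,
$$L(p)=16\kappa q^2-q^{5/2}/16<0.$$
Hence $p$ has no representation (2). $\square$

**Proof of Theorem 2.** If $\varepsilon=0$, we simply evaluate $f$. So let $\varepsilon>0$.

We first show that optimization over the admissible functionals of the cube is feasible. Describe such a functional by its values on the non-constant monomials. Admissibility means that $2n$ matrices of order $n+1$ are positive semidefinite, so the separation problem is feasible.

All these values lie in $[-1,1]$. Indeed, Step 3 gives $L(x_i^2)\le1$, and the Cauchy–Schwarz inequality handles the other monomials of degree at most 2. Since $|L(x_k\psi^2)|\le L(\psi^2)$ for all affine $\psi$, we also have
$$|L(x_kx_ix_j)|\le\sqrt{L(x_i^2)L(x_j^2)}\le1.$$

Let $L_0$ be the expectation under the uniform distribution on $\{\pm1/2\}^n$. For $L_0$, all $2n$ matrices are $\succeq I/8$. Changing each value by at most $1/(16(n+1))$ therefore preserves admissibility.

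The admissible set thus contains a known ball and lies in a known ball. For such a convex set with feasible separation, the ellipsoid method [9] minimizes a linear function within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

Now expand
$$F(t)=f(x_1^0+r_1t_1,\dots,x_n^0+r_nt_n).$$
Let $F_{<k}$ be the part of $F$ of degree less than $k$. Let $R_k$ be the sum of the absolute values of the remaining coefficients. There are at most $\binom{n+d}d$ monomials in $f$, and each expands into at most $2^d$ terms. Since $|x_i^0|\le1$ and $r_i\le\varepsilon/2\le1$, we get
$$R_k\le\binom{n+d}{d}2^d(\varepsilon/2)^k.\tag{13}$$

Let $p_*$ be the minimum of $L(F_{<4})$ over all admissible $L$, and let $\eta=(\varepsilon/2)^4$. The algorithm computes a rational $l\in[p_*-\eta,p_*]$ and returns the lower endpoint
$$\underline y=l-R_4.$$
The upper endpoint is obtained by applying the same procedure to $-f$. Evaluations at points of the cube are admissible, so $\underline y\le\min f(X)$.

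Let $L$ attain $p_*$. For each $k=2,3,4$, some distribution on $[-\kappa_k,\kappa_k]^n$ agrees with $L$ on all polynomials of degree less than $k$:

- For $k=2$, take the single point $\mu$.
- For $k=3$, take the uniform distribution on the points $\mu\pm S^{1/2}g$, where $g$ runs over an isotropic list that is good for the vectors $S^{1/2}e_i$. By (4), their coordinates are at most $1+\rho\le\kappa_3$ in absolute value. This is essentially the argument of [18].
- For $k=4$, use Theorem 1(a).

Hence some $t\in[-\kappa_k,\kappa_k]^n$ has $F_{<k}(t)\le L(F_{<k})$. Since $L$ is bounded by 1 on monomials,
$$\underline y\ \ge\ L(F_{<4})-R_4-\eta\ \ge\ L(F_{<k})-R_k-\eta\ \ge\ F(t)-(\kappa_k^d+1)R_k-\eta.$$
By (13), the last expression is at least $\min f(\kappa_kX)-C(n,d)\varepsilon^k$. The upper endpoint is treated in the same way. Since $f(\kappa_kX)$ is an interval, the required inclusion follows. $\square$

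**Proof of Corollary 1.** Take $\varepsilon_0=2^{-b}$, where $b=O(\log 2n)$ is a positive integer with $2^{-b\delta}C(n,d)\le c$. For $\varepsilon\le\varepsilon_0$, we then have $C(n,d)\varepsilon^4\le c\varepsilon^{4-\delta}$. $\square$

**Proof of Corollary 2.** For $\varepsilon>1/\kappa_4$, there are at most $(2\kappa_4)^n$ cubes in total. For smaller $\varepsilon$, all inflated cubes lie in $[-2,2]^n$.

If a cube $X$ has $\min Y\le f^*+\varepsilon^4$, then Theorem 2 gives a point $x\in\kappa_4X$ with $f(x)\le f^*+(C(n,d)+1)\varepsilon^4$. Hence
$$\operatorname{dist}(x,Z)\le\big((C(n,d)+1)/\gamma\big)^{1/4}\varepsilon.$$
So $X$ lies within a distance $K\varepsilon$ of $Z$, where $K$ does not depend on $\varepsilon$. By comparing volumes, there are at most $|Z|(2K)^n$ such cubes. $\square$

**Proof of Proposition 2.** The ellipsoid method gives a rational functional that is almost admissible and almost optimal. Moving it slightly towards $L_0$, we get a rational admissible $L$ with $L(p)\le\min_{[-1,1]^n}p+\eta/2$.

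Carry out the construction of Theorem 1, choosing $G$, $G'$, and $G''$ at random as in Step 2. With probability at least $1/8$, all three lists are good. In this event, one of the $O(n^3)$ constructed points satisfies both (11) and $p(x)\le L(p)$.

These points can be computed to polynomially many bits in polynomial time. Indeed, $S$ is rational, so its eigenvalues can be feasibly approximated and compared with rational numbers. The gaps between distinct eigenvalues, and the non-zero eigenvalues themselves, are at least $2^{-\mathrm{poly}}$. The spectral projections are Lagrange interpolation polynomials in $S$. This gives approximations of $\Pi_j$, $S^{1/2}$, $A(u)$, and $S_1$. For $S_1^{1/2}$, take the square root of a rational positive semidefinite approximation of $S_1$, and use the inequality $\|B^{1/2}-B'^{1/2}\|\le\|B-B'\|^{1/2}$.

The constant in (11) is smaller than 625, which leaves room for rounding. Polynomially many bits suffice to change $p$ by at most $\eta/2$. Repeat the construction six times, and return the best computed point that lies in $[-\kappa_4,\kappa_4]^n$. The probability of success is at least $1-(7/8)^6>1/2$. $\square$

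**Proof of Theorem 3.** We combine the standard quartic encoding of Boolean constraints with the rescaling argument of [14].

The following form of one-in-three satisfiability is NP-complete [8]: given a list of triples $(i,j,k)$, decide whether some $z\in\{0,1\}^v$ has $z_i+z_j+z_k=1$ for all of them. Let
$$H(t)=\sum_it_i^2(1-t_i)^2+\sum_{(i,j,k)}(t_i+t_j+t_k-1)^2.$$
If a solution exists, then $H$ vanishes at it.

Conversely, suppose that $H(t)<1/64$ for some $t\in\mathbb R^v$. Then each $t_i$ is within $1/5$ of some $z_i\in\{0,1\}$, since otherwise $|t_i(1-t_i)|\ge4/25>1/8$. For each triple, we get
$$|z_i+z_j+z_k-1|<3/5+1/8<1.$$
So $z$ is a solution. Thus, if there is no solution, then $H\ge1/64$ everywhere.

Fix an integer $K>1024c$. Let $H_K$ be the sum of $K$ copies of $H$ in disjoint variables, so $n=Kv$. Put
$$f(x)=r^4H_K(x/r),\qquad X=[-r,r]^n.$$
The coefficients of degree 4 equal 1, and all other coefficients are multiplied by positive powers of $r$. We can therefore choose a rational $r>0$ of polynomial length such that $(f,X)$ is a case and $\varepsilon=2r\le\varepsilon_0(n)$.

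If there is a solution, then (1) gives $\min Y\le0$. If there is none, then for every inflation, (1) gives
$$\min Y\ge r^4(K/64-16c)>0.$$
Hence $Y$ decides the instance. $\square$

**Proof of Theorem 4.** An instance of *label cover* consists of a bipartite graph with a probability distribution on its edges $e=(u,v)$, a set of labels, and a partial map $\pi_e$ from labels to labels for each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest probability of the satisfied edges over all labelings.

Dinur and Steurer [6, Corollary 1.4] proved the following. For every $b>0$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-b}$, for instances of size $N$ with at most $N$ labels. We take $b=6a+1$.

Add unused labels so that their number $q\ge2$ is a power of two. Let $W$ be a Hadamard matrix of order $q$. For each vertex $u$, on either side, introduce a vector of variables $y_u\in\mathbb R^q$, and put $\hat y_u=Wy_u/q$. On the unit cube, $|\hat y_u|^2=|y_u|^2/q\le1$. Define the cubic form
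$$H(y)=\mathbb E_{e=(u,v)}\sum_{j\in\operatorname{dom}\pi_e}\hat y_u(j)^2\,\hat y_v(\pi_e(j)).$$
Its coefficients are at most $2/q^2\le1$ in absolute value.

If the value is 1, let $y_u$ be the row of $W$ indexed by the label of $u$. Then $\hat y_u$ is the corresponding coordinate vector, and $H(y)=1$.

For any $y$ in the unit cube, the Cauchy–Schwarz inequality gives
$$H(y)^2\le\mathbb E_{e=(u,v)}\sum_{j\in\operatorname{dom}\pi_e}\hat y_u(j)^2\,\hat y_v(\pi_e(j))^2.$$
Label the vertices independently, giving $u$ the label $j$ with probability at least $\hat y_u(j)^2$. This shows that the right-hand side is at most the value of the instance. In the second alternative, homogeneity therefore gives
$$|H|\le\kappa^3(\log N)^{-b/2}$$
on the cube inflated by $\kappa$.

Fix an integer $K>16c$, and let $f$ be the sum of $K$ copies of $H$ in disjoint variables. The number $n$ of variables is polynomial in $N$, so $\kappa=O(\log^aN)$. Hence the last bound is at most $1/2$ for all large $N$. The finitely many smaller instances can be solved directly.

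Take $X=[-r,r]^n$, where $r=\min(1,\varepsilon_0(n)/2)$. If the value is 1, then $\max Y\ge Kr^3$. In the second alternative,
$$\max Y\le(K/2+8c)\,r^3<Kr^3.$$
Hence $Y$ distinguishes the two alternatives. $\square$
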